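# Optimal Treatment Effect Bounds from Forests with Small Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies honest random forests that compute treatment effect bounds inside small leaves and average them over trees. We ask how much confounding the limits of such forests cover. Outcomes are bounded, and confounding is measured by Rosenbaum's odds ratio $\Gamma>1$, imposed on each potential outcome. Suppose that the direction of selection is known and that a leaf holds $k\ge2$ observations per arm. Bounds built from the leaf minimum and maximum are then valid exactly when $\Gamma\le k$. Our main result optimizes over all valid functions of a leaf's outcomes: the smallest worst-case ratio of reported length to identified length equals
$$1+\frac1{\sin^{2}\big(\min\{(k-1)\arcsin\Gamma^{-1/2},\ \pi/2\}\big)}.$$
An explicit combination of order statistics attains it. No leaf size achieves a ratio below two, and about $(\pi/2)\sqrt\Gamma$ observations per arm achieve two. When the direction of selection follows the sign of the observed contrast and is estimated in each leaf, the bounds built from leaf extremes fail at $\Gamma=2$ for every $k\ge5$. For the effect on the untreated, the largest $\Gamma$ they cover is $1+(2+o(1))\sqrt{\log k/k}$.

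**Keywords:** Partial identification, Random forests, Sensitivity analysis, Expectiles.

**JEL classification:** C14, C21

## 1. Introduction

When individuals choose their own treatment, the data identify a range of treatment effects. Nareklishvili (2022) estimates this range with a forest. Each leaf supplies the mean outcomes of the two arms, a direction of selection given by the sign of their difference, and limits for the outcome. In the untrimmed version, these limits are the smallest and largest outcomes in the leaf (her equation 12.62). The leaves stay small as the sample grows (her Assumption 6.3).

Averaging over trees removes the noise in a leaf statistic but leaves its bias. The average of many maxima of five observations estimates the expected maximum of five observations, which is generally below the top of the support. The forest's interval therefore does not allow for arbitrary confounding. It still allows for some, and the amount is set by a tuning parameter.

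The aim of this paper is to find how much confounding such an interval covers, and how short it can be made without covering less. We work with bounded outcomes and monotonic treatment selection, and we measure confounding by the odds ratio $\Gamma$ of Rosenbaum (2002), applied to each potential outcome.

The first contribution is to show that leaf size is a sensitivity parameter. Suppose that the direction of selection is known and that each arm contributes between $k$ and $2k-1$ observations to a leaf. The bounds built from leaf extremes are valid if and only if $\Gamma$ is at most the expected number of observations in each arm that is used to bound a counterfactual mean (Theorem 6.1).

The second and main contribution is an exact solution of the design problem for a known direction. For every leaf size $k\ge2$ and every $\Gamma>1$, we find the valid leaf statistic whose limiting interval is shortest relative to the identified set, in the worst case over outcome distributions (Theorem 6.2). The optimal ratio has a closed form. It decreases to two, reaches two at a finite leaf size of order $\sqrt\Gamma$, and never improves afterwards.

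The third contribution concerns the data-driven direction of selection (Theorem 6.3). If the direction is estimated in each leaf, the protection given by leaf extremes no longer grows with the leaf. For the effect on the untreated it tends to zero, at a rate that we determine with its constant. For the same effect, once leaves reach the size above, no valid leaf statistic has a better worst-case ratio than one that ignores the direction.

All results concern the probability limit of the forest. We do not study confidence intervals.

## 2. Related Literature Review

### 2.1. Random Forests

Wager and Athey (2018) develop the theory of honest forests that average leaf means. Athey et al. (2019) observe that averaging nonlinear leaf estimates retains their bias. Like Meinshausen (2006), they use the forest to produce weights instead. Such pooled estimators can be consistent at each fixed distribution, and our lower bounds do not apply to them. We keep the averaging and ask what it can guarantee for all distributions at once.

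The expected extreme of a fixed number of draws is the partial frontier of Cazals et al. (2002). Halmos (1946) shows that the expectation of a statistic of $k$ observations is a polynomial of degree $k$ in their distribution. Polynomial approximation is accordingly a standard tool for nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Our problem differs in that the approximation is one-sided and its error is relative. Its solution uses a polynomial of the classical Chebyshev–Markov type (Achieser, 1956).

### 2.2. Partial Identification

Manski (1990) and Manski and Pepper (2000) introduce the worst-case and monotonic selection bounds. Under a bounded odds ratio, the sharp bound on a counterfactual mean is an expectile in the sense of Newey and Powell (1987); see Aronow and Lee (2013) and Yadlowsky et al. (2022). The latter paper, which is closest to our setting, estimates the conditional bound consistently with sieves. Delbaen (2013) and Bellini et al. (2014) compare the expectile with an integral of a transformed survival function, and we use their inequality. Fogarty (2023) shows that sensitivity analyses designed for constant effects can fail for average effects in matched sets larger than pairs. To our knowledge, the shortest valid bound obtainable from a fixed number of observations has not been determined before.

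Three smaller ideas are borrowed. The comparison with a geometric count in Theorem 6.1 is standard in reliability theory (Barlow and Proschan, 1975). Splitting an integral at a threshold, as in the upper bound of Theorem 6.2, is familiar from prophet inequalities (Samuel-Cahn, 1984). The Bernoulli example in Theorem 6.3(iii) is the extremal configuration proposed by Feige (2006) for small deviations.

## 3. Illustrative Example

Suppose that each leaf contains five treated individuals, whose outcomes equal one with probability $u$ and zero otherwise. We want an upper bound on the mean treated outcome of the untreated. The worst-case bound is one. If the odds of success can differ between the two groups by a factor of at most $\Gamma$, the sharp bound is $\Gamma u/(1+(\Gamma-1)u)$.

If all control outcomes are zero, a forest of leaf maxima converges to $1-(1-u)^5$. At $u=0.1$ this is $0.410$, while the sharp bound for $\Gamma=5$ is $0.357$. For small $u$ the two expressions are close to $5u$ and $\Gamma u$, so the forest fails for any $\Gamma>5$.

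Now let all control outcomes equal $0.2$, and let $u$ be just below $0.2$. The observed contrast is negative, so the sign convention declares selection negative. A leaf finds this direction only if all five treated outcomes are zero, and in that case its maximum is $0.2$. Every other leaf reports its treated mean as the upper bound. The forest converges to about $0.2+0.8^5\times0.2=0.266$. This is below $0.333$, the sharp bound for $\Gamma=2$.

## 4. Problem Formulation and the Setup

Let $D\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(D)$. Fix a covariate value $x$ with $0<P(D=1\mid X=x)<1$. Let $P_d$ be the law of $Y$ given $D=d$ and $X=x$, with mean $m_d$, and put $\Delta=m_1-m_0$. The unobserved means are $c_d=\mathbb E(Y(d)\mid D=1-d,X=x)$. For a known weight $w\in[0,1]$, the parameter of interest is
$$\theta_w=\Delta+(1-w)(c_1-m_1)+w(m_0-c_0).$$
The choice $w=P(D=1\mid X=x)$ gives the conditional average treatment effect. The choices $w=0$ and $w=1$ give the conditional effects on the untreated and on the treated. We call arm 1 *relevant* if $w<1$, and arm 0 relevant if $w>0$.

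**Assumption 4.1 (Bounded Outcome).** *The potential outcomes lie in $[0,1]$.*

**Assumption 4.2 (Bounded Hidden Bias).** *For each $d$, the law of $Y(d)$ given $D=1-d$ and $X=x$ has a density $\lambda_d$ with respect to $P_d$, and $\operatorname{ess\,sup}\lambda_d\le\Gamma\operatorname{ess\,inf}\lambda_d$.*

**Assumption 4.3 (Direction of Selection).** *Call selection negative if $c_1\ge m_1$ and $c_0\le m_0$, and positive if both inequalities are reversed. One of the following is maintained.*

*(a) Selection is negative.*

*(b) Selection is negative if $\Delta<0$ and positive if $\Delta\ge0$.*

Part (a) represents a known direction, since the positive case follows on replacing $Y$ by $1-Y$. Part (b) is the flexible direction of Nareklishvili (2022).

Write $\gamma=\Gamma-1$ and $g(u)=\Gamma u/(1+\gamma u)$. For a law $P$ on $[0,1]$, let $S(y)=P(Y>y)$, and let the expectile $\zeta$ be the root of
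$$\Gamma\,\mathbb E(Y-\zeta)_+=\mathbb E(\zeta-Y)_+.$$
Define $\varepsilon^+(P)=\zeta-\mathbb EY$, and let $\varepsilon^-(P)$ be the same quantity for the law of $1-Y$. The next proposition collects known facts.

**Proposition 4.1.** *Let Assumptions 4.1 and 4.2 hold. The identified set for $\theta_w$ is*
$$[\Delta,\ \Delta+(1-w)\varepsilon^+(P_1)+w\varepsilon^-(P_0)]\quad\text{under negative selection},$$
$$[\Delta-(1-w)\varepsilon^-(P_1)-w\varepsilon^+(P_0),\ \Delta]\quad\text{under positive selection}.$$
*Moreover,*
$$\varepsilon^+(P)=\gamma\int_\zeta^1S(y)\,dy=\frac\gamma\Gamma\int_0^\zeta\{1-S(y)\}\,dy, \tag{4.1}$$
$$\varepsilon^+(P)\le\int_0^1\{g(S(y))-S(y)\}\,dy, \tag{4.2}$$
*with equality in (4.2) when $P$ has at most two support points.*

*Proof.* See Appendix 8.1. ■

**Remark 1.** *Rosenbaum's model with a hidden confounder implies Assumption 4.2 (Yadlowsky et al., 2022, Lemma 2.1). The two give the same identified set when $w\in\{0,1\}$. For $0<w<1$, requiring one confounder to serve both potential outcomes can give a smaller set. Our lengths are measured against the set in Proposition 4.1.*

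## 5. Methodology

Let $A=(A_1,\dots,A_{K_1})$ and $B=(B_1,\dots,B_{K_0})$ be the treated and control outcomes in the leaf containing $x$. A *leaf rule* is a pair of bounded measurable functions $h^L(A,B)$ and $h^U(A,B)$. The forest draws on $N$ independent, identically distributed observations. It averages each function over all subsamples of size $s$ and over the randomization of the trees.

**Assumption 5.1 (Honest Trees with Small Leaves).** *The subsample size satisfies $s/N\to0$, and trees treat the observations symmetrically. The leaf depends on the estimation sample only through its covariates and treatment indicators. Its diameter tends to zero in probability. The counts $K_0,K_1$ are at least one and converge jointly in distribution. The conditional laws of $Y$ in the two arms are continuous at $x$ in total variation.*

**Proposition 5.1.** *Under Assumption 5.1, the forest average of a bounded function $h$ converges in mean square to $\mathbb Eh(A,B)$. In this expectation the counts have their limiting law and, given the counts, the $A_i$ and $B_j$ are independent draws from $P_1$ and $P_0$.*

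*Proof.* See Appendix 8.2. ■

From now on, expectations refer to this limiting experiment. A leaf rule is *valid* if $[\mathbb Eh^L,\mathbb Eh^U]$ contains the identified set for every pair $(P_0,P_1)$. Its *tolerance* is the supremum of the $\Gamma$ for which it is valid. The *factor* of a valid rule is the smallest $R\in[1,\infty]$ such that, for every $(P_0,P_1)$, the length $\mathbb Eh^U-\mathbb Eh^L$ is at most $R$ times the length of the identified set.

Let $\hat\Delta=\bar A-\bar B$, and let $Y_{\max}$ and $Y_{\min}$ be the extremes of all outcomes in the leaf. Put
$$W^+=(1-w)(Y_{\max}-\bar A)+w(\bar B-Y_{\min}),\qquad W^-=(1-w)(\bar A-Y_{\min})+w(Y_{\max}-\bar B).$$
The *extremes rule* is $[\hat\Delta,\ \hat\Delta+W^+]$. The *sign rule* is
$$\big[\hat\Delta-W^-\mathbf 1\{\hat\Delta\ge0\},\ \ \hat\Delta+W^+\mathbf 1\{\hat\Delta<0\}\big].$$
When $w$ is the propensity score, these are the bounds in Proposition 4.1 of Nareklishvili (2022) evaluated inside a leaf, with a fixed and an estimated direction, respectively.

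We use one symmetry repeatedly. The map $(A,B,w)\mapsto(1-B,1-A,1-w)$ exchanges the arms and leaves both rules and the identified sets unchanged.

## 6. Large Sample Properties

### 6.1. Leaf Size as a Sensitivity Parameter

For a positive integer-valued random variable $K$, define
$$\Gamma^*(K)=\inf_{0<u<1}\ \frac{1-u}{u}\cdot\frac{1-\mathbb E(1-u)^K}{\mathbb E(1-u)^K}.$$

**Theorem 6.1.** *Under Assumptions 4.1, 4.2 and 4.3(a), the extremes rule is valid if and only if $\Gamma\le\Gamma^*(K_d)$ for each relevant arm $d$. If $K\ge k$, then $k\le\Gamma^*(K)\le\mathbb EK$. If $k\le K\le2k-1$, then $\Gamma^*(K)=\mathbb EK$.*

*Proof.* See Appendix 8.3. ■

The extremes rule can be far too wide. If $A\equiv0$ and $B\equiv1$, it reports an interval of length one although the identified set is a point.

### 6.2. The Shortest Valid Bounds

For $\Gamma>1$ and an integer $k\ge2$, put
$$\vartheta=\arcsin\Gamma^{-1/2},\qquad b=\frac1{\sin^2\big(\min\{(k-1)\vartheta,\ \pi/2\}\big)}.$$
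The design problem reduces to the following statement about polynomials.

**Lemma 6.1.** *(a) There is a polynomial $v$ of degree at most $k-1$ such that*
$$g(u)\le v(u)\le\min\Big\{b,\ \frac{\Gamma u}{1-u}\Big\}\qquad(0\le u<1).$$
*(b) If a polynomial $\tilde v$ of degree at most $k-1$ satisfies $\tilde v(0)=0$ and $\tilde v\ge g$ on $[0,1]$, then $\max_{[0,1]}\tilde v\ge b$.*

*Proof.* See Appendix 8.4, which gives $v$ explicitly. ■

Define the polynomial $\psi$ and its coefficients $\beta_j$ by
$$\psi(u)=\frac\gamma\Gamma(1-u)v(u)=\sum_{j=1}^{k-1}\beta_j\binom kju^j(1-u)^{k-j}.$$
For $k$ outcomes with order statistics $y_{(1)}\le\dots\le y_{(k)}$, let
$$T(y)=\sum_{j=1}^{k-1}\beta_j\,\big(y_{(k-j+1)}-y_{(k-j)}\big).$$
If an arm has more than $k$ observations, $T$ is averaged over its subsets of size $k$.

**Theorem 6.2.** *Let Assumptions 4.1, 4.2 and 4.3(a) hold with $\Gamma>1$. Let the counts be fixed, and let $k\ge2$ be the smallest count in a relevant arm. The minimum factor over all valid leaf rules is*
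$$R(k,\Gamma)=1+\frac1{\sin^2\big(\min\{(k-1)\vartheta,\ \pi/2\}\big)}.$$
*It is attained by $\big[\hat\Delta,\ \hat\Delta+(1-w)T(A)+wT(1-B)\big]$.*

*Proof.* See Appendix 8.5. ■

The lower bound imposes no symmetry, monotonicity or equivariance on the rule. It includes rules based on leaf quantiles and rules that compare the arms. The factor equals two exactly when $k\ge1+\pi/(2\vartheta)$, a threshold asymptotic to $(\pi/2)\sqrt\Gamma$. Table I reports some values.

**Table I.** The optimal factor $R(k,\Gamma)$.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|
| $\Gamma=2$ | 3 | 2 | 2 | 2 | 2 |
| $\Gamma=4$ | 5 | 2.33 | 2 | 2 | 2 |
| $\Gamma=10$ | 11 | 3.78 | 2.48 | 2.09 | 2 |
| $\Gamma=25$ | 26 | 7.51 | 4.10 | 2.92 | 2.40 |

For example, at $k=3$ and $\Gamma=2$ we have $v(u)=2u-u^2$. The optimal upper bound on $c_1$ is then $\bar A+T(A)=(\bar A+\max_iA_i)/2$.

**Remark 2.** *By the proof of Theorem 6.1, an upper bound on $c_1$ that never exceeds $\max_iA_i$ needs $k\ge\Gamma$. When $k<\Gamma$, the optimal rule therefore sometimes leaves the range of the leaf. Clipping it to that range destroys validity.*

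### 6.3. Estimating the Direction of Selection

**Theorem 6.3.** *Let Assumptions 4.1, 4.2 and 4.3(b) hold, and let the counts be fixed at $k_1,k_0\ge1$.*

*(i) Let $w=0$ and $\Gamma>1$. Every valid leaf rule has factor at least $(1+\Gamma)^2/\Gamma$. If $k_1\ge1+\pi/(2\vartheta)$, this value is attained by $[\hat\Delta-T(1-A),\ \hat\Delta+T(A)]$ with $k=k_1$, a rule that ignores the direction.*

*(ii) Let $w=0$. As $k_1\to\infty$, uniformly in $k_0$, the tolerance of the sign rule is*
$$1+(2+o(1))\sqrt{\frac{\log k_1}{k_1}}.$$

*(iii) For any $w$, the tolerance of the sign rule is less than 2 whenever $k_0,k_1\ge5$. As $k_0,k_1\to\infty$, its upper limit is at most $1+1/(e\max\{w,1-w\})$.*

*Proof.* See Appendix 8.6. ■

By symmetry, parts (i) and (ii) hold for $w=1$ with the arms exchanged. Tolerance is a worst case over distributions, and the least favorable distributions in (ii) and (iii) change with the leaf size.

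**Remark 3.** *A multivariate forest can avoid this loss away from ties. It can average $\hat\Delta$ and the optimal rules for both directions as separate outputs, and then choose the direction from the averaged contrast. This is not a leaf rule. By Proposition 5.1 it selects the correct direction with probability tending to one whenever $\Delta\ne0$, and its limit then satisfies the bound of Theorem 6.2.*

## 7. Conclusion and Future Directions

A forest that averages bounds over small leaves carries out a sensitivity analysis. With a known direction and $k$ observations per arm, leaf extremes cover odds ratios up to $k$. The best leaf statistic is at most twice as long as the identified set once $k$ reaches about $(\pi/2)\sqrt\Gamma$, and no leaf statistic has a better worst-case ratio. A direction estimated from the data should be chosen after the trees are averaged.

Two questions remain open. We bound the tolerance of the sign rule for $0<w<1$ but do not determine it. We also do not account for variance, which is likely to matter when the optimal rule extrapolates far beyond the range of a leaf.

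## 8. Appendix

### 8.1. Proposition 4.1

*Proof.* If a density satisfies $a\le\lambda\le\Gamma a$, then
$$\mathbb E\lambda(Y)(Y-\zeta)\le a\{\Gamma\,\mathbb E(Y-\zeta)_+-\mathbb E(\zeta-Y)_+\}=0.$$
Equality holds for $\lambda\propto1+\gamma\mathbf 1\{y>\zeta\}$, so $\zeta$ is the largest admissible counterfactual mean. Reflection gives the smallest, and mixing densities gives all intermediate values. The two counterfactual laws can be chosen separately by making $Y(0)$ and $Y(1)$ independent given $D$. This yields the identified sets.

Equation (4.1) follows from the definition of $\zeta$ and the identity $\zeta-\mathbb EY=\mathbb E(\zeta-Y)_+-\mathbb E(Y-\zeta)_+$. An admissible density multiplies the odds of any event by at most $\Gamma$, so it gives $\{Y>y\}$ probability at most $g(S(y))$. Integration gives (4.2). For a two-point law, multiplying the odds of the upper point by $\Gamma$ gives equality. ■

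### 8.2. Proposition 5.1

*Proof.* Condition on everything that determines the leaf, including the covariates and treatment indicators of the estimation sample. The leaf outcomes are then independent. Their joint law is within total variation distance $(K_0+K_1)\,\omega(\text{diameter})$ of $P_1^{K_1}\otimes P_0^{K_0}$, where $\omega$ is a modulus of continuity at $x$. This quantity tends to zero in probability. Since $h$ is bounded and the counts converge in distribution, the mean of the forest converges to the stated limit.

The forest is a U-statistic of order $s$. Its variance is at most $s/N$ times the variance of its kernel (Hoeffding, 1948), and so tends to zero. ■

### 8.3. Theorem 6.1

*Proof.* The condition $\Gamma\le\Gamma^*(K)$ says that $1-\mathbb E(1-u)^K\ge g(u)$ for all $u$. If it holds for $K_1$, then (4.2), applied to $P_1$, gives
$$\mathbb EY_{\max}\ge\mathbb E\max_iA_i=\int_0^1\{1-\mathbb E(1-S(y))^{K_1}\}\,dy\ge m_1+\varepsilon^+(P_1).$$
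Arm 0 is symmetric, so the rule is valid.

Conversely, let $w<1$, let $P_1$ be Bernoulli$(u)$, and let $B\equiv0$. Then $\mathbb EW^+=(1-w)\{1-\mathbb E(1-u)^{K_1}-u\}$, while the identified set has length $(1-w)\{g(u)-u\}$. The condition is therefore necessary for arm 1, and by symmetry for arm 0.

Letting $u\to0$ gives $\Gamma^*(K)\le\mathbb EK$. Suppose that $k\le K\le2k-1$. The case $k=1$ is immediate, so let $k\ge2$. Put $J=K-1$, $\nu=\mathbb EJ\ge k-1$ and $z=1-u$. The inequality $\Gamma^*(K)\ge1+\nu$ is equivalent to $\{1+\nu(1-z)\}\mathbb Ez^J\le1$ for all $z\in(0,1)$. This in turn is equivalent to
$$\mathbb Ez^J\le\sum_{j\ge0}\frac{P(J>j)}\nu z^j=\mathbb Ez^{J'},$$
where $J'$ is defined by $P(J'=j)=P(J>j)/\nu$.

It suffices to show that $P(J'\ge t)=\mathbb E(J-t)_+/\nu$ is at most $P(J\ge t)$ for each integer $t\ge0$. For $t\le k-1$, we have $P(J\ge t)=1$. For $t>k-1$, we have $\mathbb E(J-t)_+\le(k-1)P(J\ge t)$, because $J\le2(k-1)$. Hence $\Gamma^*(K)=\mathbb EK$.

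In particular $\Gamma^*(k)=k$ for a constant count. If $K\ge k$, then $\mathbb E(1-u)^K\le(1-u)^k$, so $\Gamma^*(K)\ge k$. ■

### 8.4. Lemma 6.1

*Proof.* Put $n=k-1$. For $0\le u<1$, let $\rho=\{(1+\gamma u)/(1-u)\}^{1/2}\ge1$. Then
$$1-g(u)=\rho^{-2},\qquad\frac{\Gamma u}{1-u}-g(u)=\frac{(\rho^2-1)^2}{\rho^2}. \tag{8.1}$$
We also use that $\tan t/t$ increases on $(0,\pi/2)$.

**Case 1: $n\vartheta<\pi/2$.** Parametrize $u\in[0,1]$ by $t\in[\vartheta,\pi/2]$ through $1+\gamma u=\Gamma\sin^2t$. Then $\cot^2t=\gamma(1-g)$ and $\rho=\tan t/\tan\vartheta$. Let $\tau=\sqrt\gamma\cot(n\vartheta)>0$, so that $\tau^2=\gamma(b-1)$. Define real functions $H$ and $F$ by
$$H+iF=e^{int}(\cot t+i\tau).$$
Since $H^2+F^2=\gamma(b-g)$, we may set
$$v=b-F^2/\gamma=g+H^2/\gamma.$$
The function $F=\cos t\,(\sin nt/\sin t)+\tau\cos nt$ is a polynomial in $\cos t$ of degree at most $n$, with the parity of $n$. Hence $v$ is a polynomial of degree at most $n$ in $\cos^2t$, and therefore in $u$. By construction, $g\le v\le b$.

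By (8.1), the remaining inequality in (a) is $|H\tan t|\le\rho^2-1$. Put $\phi=nt$ and $\phi_0=n\vartheta$. Then $H\tan t=\cos\phi-\rho\cot\phi_0\sin\phi$, so
$$\sin\phi_0\cdot H\tan t=\sin(\phi_0-\phi)-(\rho-1)\cos\phi_0\sin\phi.$$
We have $1\le\phi/\phi_0\le\rho$. Because $\phi_0<\pi/2$, we also have $|\sin\phi|/\phi\le\sin\phi_0/\phi_0$, and thus $|\sin\phi|\le\rho\sin\phi_0$. It follows that
$$|H\tan t|\le(\rho-1)\Big(\frac{\phi_0}{\sin\phi_0}+\rho\cos\phi_0\Big)\le(\rho-1)(\rho+1).$$
The last step uses $\phi_0+\sin\phi_0\cos\phi_0\le2\sin\phi_0$, which follows by integrating $2\cos^2\le2\cos$ over $[0,\phi_0]$. This proves (a).

For (b), the argument of $H+iF$ is $nt+\arctan(\tau\tan t)$. It increases continuously from $\pi/2$ at $t=\vartheta$ to $(n+1)\pi/2$ at $t=\pi/2$. Hence there are points $0=u_0<u_1<\dots<u_n=1$ such that $v(u_j)=g(u_j)$ for even $j$ and $v(u_j)=b$ for odd $j$. Since $H$ vanishes at $u=0$, we have $v(0)=0$ and $v'(0)=g'(0)$.

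Suppose that $\max\tilde v<b$. The polynomial $f(u)=(\tilde v(u)-v(u))/u$ has degree at most $n-1$. It is negative at $u_j$ for odd $j$ and nonnegative at $u_j$ for even $j$. At $j=0$ this holds because $\tilde v'(0)\ge g'(0)$. The $n$th divided difference of $f$ vanishes:
$$\sum_{j=0}^n\frac{f(u_j)}{\prod_{i\ne j}(u_j-u_i)}=0.$$
All terms have the same weak sign, and the term $j=1$ is nonzero. This contradiction proves (b).

**Case 2: $n\vartheta\ge\pi/2$.** Here $b=1$, and (b) follows from $\tilde v(1)\ge g(1)=1$.

For (a), put $\vartheta'=\pi/(2n)\le\vartheta$ and $\Gamma'=1/\sin^2\vartheta'\ge\Gamma$. Define $t\in[\vartheta',\pi/2]$ by $1+\gamma u=\Gamma'\sin^2t$, and set
$$v=1-\frac{1-u}{\Gamma'}\cdot\frac{\sin^2nt}{\sin^2t}=g+(1-g)\cos^2nt.$$
The first expression is a polynomial in $u$ of degree at most $n$. The second shows that $g\le v\le1$. By (8.1), it remains to prove $|\cos nt|\le\rho^2-1$. Since $\Gamma'-1\ge\gamma$,
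$$\frac{\tan^2t}{\tan^2\vartheta'}=\frac{1+\gamma u}{1-\gamma u/(\Gamma'-1)}\le\rho^2.$$
Therefore $t/\vartheta'\le\rho$, and $|\cos nt|\le nt-\pi/2\le(\pi/2)(\rho-1)\le\rho^2-1$. ■

### 8.5. Theorem 6.2

*Proof.* **Upper bound.** Since $g(u)-u=(\gamma/\Gamma)(1-u)g(u)$, Lemma 6.1(a) gives
$$g(u)-u\le\psi(u)\le\min\Big\{\gamma u,\ \frac{b\gamma}\Gamma(1-u)\Big\}. \tag{8.2}$$
Set $\beta_0=\beta_k=0$. Then $T(y)=\int_0^1\beta_{\#\{i:\,y_i>z\}}\,dz$. For $k$ independent draws from $P$, the count is binomial, so
$$\mathbb ET=\int_0^1\psi(S(z))\,dz.$$
By (4.2) and (8.2), $\mathbb ET\ge\varepsilon^+(P)$. Splitting the integral at $\zeta$ and using (4.1),
$$\mathbb ET\le\frac{b\gamma}\Gamma\int_0^\zeta(1-S)+\gamma\int_\zeta^1S=(b+1)\,\varepsilon^+(P).$$
Applying both inequalities to $A$ and to $1-B$ shows that the rule is valid, with factor at most $1+b$.

**Lower bound.** Take a valid rule with finite factor $R$. By symmetry, assume that arm 1 is relevant and has $k$ observations. Let $B\equiv0$, and let $\Psi(P)=\mathbb E(h^U-h^L)/(1-w)$ when $P_1=P$. Then
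$$\varepsilon^+(P)\le\Psi(P)\le R\,\varepsilon^+(P). \tag{8.3}$$

For small $\eta>0$ and $u,r\in[0,1]$, let $P$ put masses $(1-r)(1-u)$, $(1-r)u$ and $r$ on the points $0$, $\eta$ and $1$. Write $\Psi_\eta(u,r)=\Psi(P)$. This is a polynomial of degree at most $k$ in each variable, with values in $[0,R]$ on the unit square. All norms on a finite-dimensional space of polynomials are equivalent, so
$$\Psi_\eta(u,r)=\Psi_\eta(u,0)+r\,a_\eta(u)+O(r^2), \tag{8.4}$$
uniformly in $\eta$ and $u$. We evaluate (8.3) at three values of $r$.

First, let $r=0$. Then $\varepsilon^+=\eta(\gamma/\Gamma)(1-u)g(u)$. By (8.3),
$$\Psi_\eta(u,0)=\eta\,\frac\gamma\Gamma(1-u)\,v_\eta(u),$$
where $v_\eta$ is a polynomial of degree at most $k-1$ and $g\le v_\eta\le Rg$. Along a sequence $\eta\to0$, these polynomials converge to some $\tilde v$ that satisfies the hypotheses of Lemma 6.1(b).

Second, let $r=\sqrt\eta$. Multiplying the odds of the point $1$ by $\Gamma$ shows that $\zeta\ge g(r)$. The mean is at most $r+\eta$, so $\varepsilon^+\ge\gamma r-O(\eta)$. Since $\Psi_\eta(u,0)=O(\eta)$, relations (8.3) and (8.4) give
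$$a_\eta(u)\ge\gamma-O(\sqrt\eta).$$

Third, fix $u<1$ and choose $r$ to solve $\Gamma r(1-\eta)=(1-r)(1-u)\eta$. Then $r\sim\eta(1-u)/\Gamma$ and $\zeta=\eta$. By (4.1), $\varepsilon^+=\gamma r(1-\eta)$. Consequently,
$$R\ge\frac{\eta(\gamma/\Gamma)(1-u)v_\eta(u)+r\{\gamma-o(1)\}}{\gamma r(1-\eta)}\ \longrightarrow\ \tilde v(u)+1.$$
Taking the supremum over $u<1$ and applying Lemma 6.1(b) gives $R\ge1+b$. ■

### 8.6. Theorem 6.3

*Proof.* **Part (i).** The proposed rule is valid because it covers the identified sets for both directions. Under the condition on $k_1$ we have $b=1$, so (8.2) gives
$$\psi(u)+\psi(1-u)\le\gamma(1+1/\Gamma)\min\{u,1-u\}.$$
By (4.1), the limiting length is at most
$$\gamma(1+1/\Gamma)\Big\{\int_\zeta^1S+\int_0^\zeta(1-S)\Big\}=\frac{(1+\Gamma)^2}\Gamma\,\varepsilon^+(P_1).$$
Reflection gives the same bound with $\varepsilon^-(P_1)$.

For the lower bound, take a valid rule with finite factor. Let $P_0=P_1=P$ put mass $r_1$ on $1$, mass $r_0$ on $0$, and the rest on $1/2$. Equation (4.1) gives, up to $O((r_0+r_1)^2)$,
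$$\varepsilon^+(P)=\frac\gamma2\max\{r_1,r_0/\Gamma\},\qquad\varepsilon^-(P)=\frac\gamma2\max\{r_0,r_1/\Gamma\}.$$
The limiting length is a polynomial in $(r_0,r_1)$ that vanishes at the origin. Write its linear part as $a_0r_0+a_1r_1$.

Since $\Delta=0$, the limiting interval contains $[-\varepsilon^-(P),0]$. Moving a little mass of $P_0$ from $1/2$ to $1$ makes $\Delta$ negative, and the limiting endpoints are continuous in the masses. The interval therefore also contains $[0,\varepsilon^+(P)]$. Setting $r_0=0$ and $r_1=0$ in turn yields $a_0,a_1\ge(\gamma/2)(1+1/\Gamma)$.

Now let $r_1=\Gamma r_0\to0$. The identified length is $\varepsilon^-(P)\sim\gamma r_0/2$, so the factor is at least $(1+1/\Gamma)(1+\Gamma)$.

**Part (ii).** Write $k=k_1$, $c=\sqrt{\log k/k}$, and
$$L=\mathbb E\big[(Y_{\max}-\bar A)\mathbf 1\{\bar A<\bar B\}\big].$$
The sign rule always has $h^L\le\hat\Delta\le h^U$. Validity thus requires $L\ge\varepsilon^+(P_1)$ whenever $m_1<m_0$. By reflection, validity follows if this inequality holds whenever $m_1\le m_0$. Both sides are unchanged by a common shift and scale with the outcomes, so we may use arbitrary bounded laws.

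*Upper bound on the tolerance.* Let $A_i$ equal $c+1$ or $c-1$ with probability $(1-r)/2$ each, and $-c(1-r)/r$ with probability $r$. Let $B\equiv r$, where $0<r<c$. Then $m_1=0<m_0$.

If the rare value does not occur, $Y_{\max}-\bar A\le2$, and Hoeffding's inequality bounds the probability of $\bar A<r$ by $e^{-k(c-r)^2/2}$. Samples containing the rare value contribute at most $kr(2+c)+c$ to $L$. Hence $\limsup_{r\to0}L\le c+2k^{-1/2}$.

If the rule is valid, (4.1) gives
$$L\ge\varepsilon^+=\gamma\,\mathbb E(A_1-\varepsilon^+)_+\ge\gamma\,\frac{1-r}2\,(1+c-L).$$
Letting $r\to0$ shows that $\gamma\le(2+o(1))c$.

*Lower bound on the tolerance.* We use two classical inequalities for a sum $\Sigma$ of independent centered variables $\xi_i$.

- The Marcinkiewicz–Zygmund inequality states that $\mathbb E(\sum\xi_i^2)^{1/2}\le C\,\mathbb E|\Sigma|$ for a universal constant $C$.
- Kolmogorov's converse exponential inequality (Ledoux and Talagrand, 1991, Lemma 8.1) states that for each $\eta>0$ there are $C_\eta,c_\eta>0$ with the following property. If $|\xi_i|\le M$, $\sigma^2=\operatorname{Var}\Sigma$, $z\ge C_\eta\sigma$ and $zM\le c_\eta\sigma^2$, then $P(\Sigma>z)\ge\exp\{-(1+\eta)z^2/(2\sigma^2)\}$.

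Fix $0<\alpha<2$ and put $\gamma=\alpha c$. We may assume that $P_1$ is nondegenerate, and we normalize it so that $\mathbb EA_1=0$ and $\mathbb E(A_1)_+=1$. By (4.1), $\varepsilon^+\le\gamma$. It therefore suffices to prove $L\ge\gamma$ for all large $k$. All $o(1)$ terms below are uniform in the two laws and in $k_0$.

Put $Z=\bar B-m_0\le\bar B$. Then
$$L\ge\mathbb E\big[(\max\{Z,A_1,\dots,A_k\}-\bar A)\mathbf 1\{\bar A<Z\}\big]\ge\mathbb E(Z-\bar A)_+=:\delta. \tag{8.5}$$
We may assume that $\delta<\gamma$. Since $Z$ is centered and independent of $\bar A$, we have $\mathbb E(\bar A-Z)_+=\delta$ and $\mathbb E|\bar A|\le2\delta$.

*Step 1: truncation.* Let $a=k^{1/4}$, $r=P(|A_1|>a)\le2/a$ and $\chi=\mathbb E[|A_1|;\,|A_1|>a]$. Let $n_a$ be the number of $i$ with $|A_i|>a$. The Cauchy–Schwarz inequality and then Jensen's inequality give
$$\mathbb E\Big(\sum_iA_i^2\Big)^{1/2}\ge\mathbb E\sum_{i:\,|A_i|>a}\frac{|A_i|}{\sqrt{n_a}}\ge\frac{k\chi}{\sqrt{1+kr}}.$$
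The left side is at most $2Ck\delta$, so $\chi=O(\gamma k^{3/8})=o(1)$.

Conditionally on $|A_1|\le a$, the mean of $A_1$ is therefore $o(1)$ and its mean absolute deviation is $2+o(1)$. Its conditional variance is thus at least $4-o(1)$. Moreover, $1-\chi\le1/2+aP(A_1>1/2)$, so for large $k$,
$$P(\max_iA_i\le1/2)\le\exp(-k^{3/4}/3). \tag{8.6}$$

*Step 2: a moderate deviation.* Let $I=\{i:|A_i|\le a\}$. Let $\mathcal G$ be generated by $Z$, $I$ and $(A_i)_{i\notin I}$, and put $V=\mathbb E(\bar A\mid\mathcal G)$. Jensen's inequality gives $\mathbb E(V-Z)_+\le\delta$ and $\mathbb E|V|\le2\delta$. Choose $\eta\in(0,1)$ so small that
$$\kappa=\frac{(1+\eta)^3\alpha^2}{8(1-\eta)^2}<\frac12.$$
By Markov's inequality, the event
$$\mathcal E=\{V-Z\le(1+\eta)\gamma,\quad V\le1/4,\quad|I|\ge(1-\eta)k\}\in\mathcal G$$
has probability at least $\eta/(1+\eta)-o(1)$.

Given $\mathcal G$, the variable $k(V-\bar A)$ is a sum of $|I|$ independent centered variables bounded by $2a$. On $\mathcal E$, its variance $\sigma^2$ is at least $4(1-\eta)^2k$ for large $k$. Apply Kolmogorov's inequality with $z=\max\{(1+\eta)\gamma k,\ C_\eta\sigma\}$. The condition $2az\le c_\eta\sigma^2$ holds for large $k$, because $a\gamma\to0$ and $a/\sigma\to0$. Hence, on $\mathcal E$ and for large $k$,
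$$P\big(\bar A<V-(1+\eta)\gamma\mid\mathcal G\big)\ge\min\{k^{-\kappa},\ e^{-(1+\eta)C_\eta^2/2}\}=k^{-\kappa}.$$
On $\mathcal E$, this event implies $\bar A<Z$ and $\bar A<1/4$. Combining it with (8.5) and (8.6) gives
$$L\ge\frac14\Big\{P(\mathcal E)\,k^{-\kappa}-e^{-k^{3/4}/3}\Big\}.$$
Since $\kappa<1/2$, the right side exceeds $\gamma$ for large $k$. As $\alpha<2$ was arbitrary, part (ii) follows.

**Part (iii).** By symmetry, assume that $1-w\ge1/2$, and write $k=k_1\ge2$. Let $P_1$ be Bernoulli$(u)$ with $u<1/k$, and let $B\equiv1/k$. Then $\Delta<0$. We have $\hat\Delta<0$ only when every $A_i$ is zero, and in that case $W^+=1/k$. Validity therefore requires
$$\frac{(1-u)^k}k\ge(1-w)\frac{\gamma u(1-u)}{1+\gamma u}.$$
Letting $u\uparrow1/k$ gives
$$(1-w)\,\gamma\le\Big(1-\frac1k\Big)^{k-1}\Big(1+\frac\gamma k\Big). \tag{8.7}$$
At $\gamma=1$, the right side decreases in $k$ and equals $0.49152$ at $k=5$, while the left side is at least $1/2$. For $k\ge5$, inequality (8.7) thus fails at $\gamma=1$ and at slightly smaller values. The identified sets grow with $\Gamma$, so the tolerance is less than 2. Letting $k\to\infty$ in (8.7) gives the stated upper limit. ■
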